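# THE NOISE THRESHOLD OF "LEAST-SQUARES" REGISTRATION FOR UNIFORMLY RANDOM IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares registration estimates the rotation, scale, and translation between two unlabeled sets of $k$ points. We ask how much noise the estimate tolerates. The points are uniformly random in a disk or a three-dimensional ball, and each is displaced by Gaussian noise of size $\sigma$, reflected at the boundary. In the plane, the estimated rotation converges to the true one as $k\to\infty$ whenever $\sigma\to0$, and no method recovers it otherwise. In two and three dimensions, if $\sigma\to0$ and $\sigma\ge k^{-c}$ for a small absolute constant $c$, the error is $O(\sigma^{2-\varepsilon})$ in probability, although almost every reported match is wrong. For slowly vanishing noise in the plane, no method improves the exponent 2.

## 1. Background of the Problem

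ZIKAN [18] starts from a question posed in ZIKAN and SILBERBERG [19]. A set of points is rotated, scaled, and translated, every point is disturbed by noise, and the labels are lost. Which of the unknowns can be recovered? His answer is to compute the "least-squares" estimate, for which he gives an exact planar algorithm. BHATTACHARJEE, CAMPBELL, and SHOME [4] have since proved that $k(k-1)$ matchings suffice for all rotations, so the planar estimate can be computed in polynomial time. These results show how to find the estimate. They leave open whether it is near the truth.

To our knowledge, the existing guarantees in fixed dimension $d$ need noise smaller than the distance $k^{-1/d}$ between neighboring points. For Gaussian point clouds, KUNISKY and NILES-WEED [14] recover almost all of the matching when $\sigma=o(k^{-1/d})$ and the rotation is known. WANG, WU, XU, and YOLOU [17] do so by least squares when the rotation is unknown, and show that no method recovers the matching under larger noise. EVEN, GANASSALI, MAIER, and MASSOULIÉ [9] recover the rotation for all $\sigma\to0$ with a different estimator, which counts points in cones. They point out that their analysis of least squares, a union bound over permutations, fails in low dimension.

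Under larger noise the optimal assignment pairs each point with a nearby stranger, so it is not clear that its cost remembers the rotation. We show that it does for images confined to a disk or a ball.

Our starting point is the prediction of CARACCIOLO, LUCIBELLO, PARISI, and SICURO [5] that the cost of matching two independent samples behaves like a negative Sobolev norm. AMBROSIO, STRA, and TREVISAN [3] proved this to leading order in two dimensions. FENG and MORDANT [10] study the fluctuations of the cost on the flat torus in dimensions two to four. Registration needs such an approximation in a ball, for *dependent* samples, for all rotations at once, and with an error that tends to zero. We obtain it from a variance inequality for symmetric functions.

Let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\in\{2,3\}$, and let $\mu$ be its uniform probability measure. The first image $B=(b_1,\dots,b_k)$ consists of independent points with law $\mu$. Independently for each $j$, let $a_j$ be the position at time $\sigma^2$ of a standard Brownian motion started at $b_j$ and reflected at the boundary. Away from the boundary, this is Gaussian noise with standard deviation $\sigma$ in each coordinate. The image $A=(a_1,\dots,a_k)$ is again a uniform sample, so the outlines of the images say nothing about the rotation.

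We observe $B$ and the points $a'_{\pi_0(j)}=s_0R_0a_j+\tau_0$. Here $s_0>0$, $R_0\in SO(d)$, and $\tau_0\in\mathbb R^d$ are fixed and unknown, and $\pi_0$ is a uniformly random permutation. The least-squares estimate $(\hat s,\hat R,\hat\tau,\hat\pi)$ is any solution of

$$\min_{s\ge0,\;R\in SO(d),\;\tau,\;\pi}\ \sum_{j=1}^k|a'_{\pi(j)}-sRb_j-\tau|^2. \tag{1-1}$$

Write $\theta(R)$ for the angle of a rotation, and put $\hat\theta=\theta(R_0^{-1}\hat R)$. The notation $X_k=O_P(y_k)$ means that $X_k/y_k$ is bounded in probability.

**Theorem 1.1.** *Let $d\in\{2,3\}$, $\sigma=\sigma_k\to0$, and $\varepsilon>0$. Put $c=10^{-4}$.*

*(a) If $\sigma\ge k^{-c}$, then $\hat\theta=O_P(\sigma^{2-\varepsilon})$. Moreover, the fraction of indices $j$ with $\hat\pi(j)=\pi_0(j)$ tends to zero in probability.*

*(b) If $d=2$, then, with no lower bound on $\sigma$, the probability that $\hat\theta\le k^{\varepsilon}(\sigma+k^{-1/2})$ tends to one.*

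*In both cases $\hat s-s_0$ and $\hat\tau-\tau_0$ are $O_P(k^{-1/2})$. In particular, when $d=2$, the whole transformation is recovered for every sequence $\sigma_k\to0$.*

**Theorem 1.2.** *There is $c_0>0$ with the following property. If $d\in\{2,3\}$, $0<\sigma_0\le1$, and $\sigma_k\ge\sigma_0$, then every estimator $\tilde R$ satisfies*

$$\liminf_{k\to\infty}\ \sup_{R_0}\ P\Big(\theta(R_0^{-1}\tilde R)\ge c_0\sigma_0^{(d+2)/2}\Big)\ge\tfrac13 .$$

Thus planar least squares recovers the rotation exactly when any method can. It tolerates noise almost $\sqrt k$ times the spacing of the points. Theorem 1.1 is the main result, and Theorem 1.2 is a standard two-point bound that shows its sharpness.

Throughout, $k$ is large, and $K$ and $c_1$ denote positive constants that may change from line to line. Unmarked norms are $L^2$ norms.

## 2. On the Matching of Random Images

By equivariance we may assume that $s_0=1$, $R_0=I$, $\tau_0=0$, and that $\pi_0$ is the identity. Let $\mu_A$ be the empirical measure of $A$, let $\bar a$ be its centroid, and let $W$ be the quadratic Wasserstein distance. The assignment cost is

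$$C(A,B)=\min_\pi\sum_j|a_{\pi(j)}-b_j|^2=k\,W(\mu_A,\mu_B)^2 .$$

**Lemma 2.1.** *Almost surely, $\hat\pi$ is an optimal assignment for $C(A,\hat RB)$, and $\hat R$ minimizes*

$$J(R)=C(A,RB)-k|\bar a-R\bar b|^2 .$$

Proof: The best translation superimposes the centroids, and a positive scale does not affect the best rotation and matching [18, Sections 2 and 3]. The quantity $J(R)$ is the assignment cost of the centered images. □

Let $0<\lambda_1\le\lambda_2\le\dots$ be the nonzero eigenvalues of $-\Delta$ on $\Omega$ with Neumann boundary conditions. Let $e_m$ be corresponding real eigenfunctions, orthonormal in $L^2(\mu)$. Put $P_t=e^{t\Delta}$, with kernel $p_t$ relative to $\mu$. Our noise is $P_{\sigma^2/2}$, and its eigenvalues are $\gamma_m=e^{-\sigma^2\lambda_m/2}$.

We use the following standard facts. Elliptic regularity gives $\|\varphi\|_{H^j}\le K\|(-\Delta)^{j/2}\varphi\|$ for finite combinations $\varphi$ of the $e_m$ and $j\le4$. With the Gagliardo–Nirenberg inequality, this gives

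$$\sum_{\lambda_m\le\Lambda}|\nabla^je_m(x)|^2\le K\Lambda^{d/2+j}\qquad(j=0,1,2). \tag{2-1}$$

Hence $\sum_me^{-t\lambda_m}\le Kt^{-d/2}$ for $t>0$, and $p_t\le Kt^{-d/2}$ for $t\le1$. Since $\Omega$ is convex, $\int|x-y|^2p_t(x,y)\,d\mu(y)\le2dt$.

Write $\mathrm{Ent}\,\rho=\int\rho\log\rho\,d\mu$. For probability densities $\rho,\rho'$ of finite entropy, the evolution variational inequality of the heat flow [2, Chapter 11] gives

$$W(P_h\rho,\rho')^2\le W(\rho,\rho')^2+2h\,(\mathrm{Ent}\,\rho'-\mathrm{Ent}\,P_h\rho). \tag{2-2}$$

Put $\|f\|_{-1}^2=\sum_m\langle f,e_m\rangle^2/\lambda_m$. If $|\rho-1|\le\eta<1$ and $|\rho'-1|\le\eta$, then [16, Section 5.5.2]

$$(1+\eta)^{-1/2}\|\rho-\rho'\|_{-1}\le W(\rho,\rho')\le(1-\eta)^{-1/2}\|\rho-\rho'\|_{-1}. \tag{2-3}$$

If we only know that $\rho'\ge\frac12$, then $W(\rho,\rho')^2\le8\|\rho-\rho'\|_{-1}^2$, PEYRE [15].

Set $\delta=k^{-1/d+0.001}$. Call an image $A$ *regular* if $\Omega$ can be partitioned into sets $U_1,\dots,U_k$ of measure $1/k$ such that $|x-a_j|\le\delta$ on $U_j$. Rotations preserve regularity, and $C(A,B)\le4k\delta^2$ for regular $A$ and $B$.

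**Lemma 2.2.** *A uniform sample is regular except with probability $Kk\exp(-k^{0.001})$.*

Proof: We use the bisection argument of AJTAI, KOMLÓS, and TUSNÁDY [1]. There is a bi-Lipschitz map with constant Jacobian from the ball to a cube [12], so we may work in the unit cube. Put $u=k^{0.001}$. Bisect the cube in each coordinate in turn, stopping at the last level $i$ with $k2^{-i}\ge12u$.

By Chernoff's bound, except with probability $2ke^{-u}$, every box of every level $i$ contains its expected number of points up to a relative error $(3u2^i/k)^{1/2}$. Let $\nu_i$ be uniform on each box of level $i$, with the mass that $\mu_A$ gives to that box. Shifting the dividing walls maps $\nu_i$ to $\nu_{i+1}$ and moves points by at most

$$K2^{-i/d}(u2^i/k)^{1/2}\le K(u/k)^{1/d}.$$

Finally, cut each last box into equal slabs, one for each of its points. The total displacement is at most $K(u/k)^{1/d}\log k$, which is $o(\delta)$. □

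The next lemma bounds the longest edge of the assignment. In three dimensions we need an exponent greater than $1/6$. The idea is that the potential of a volume-preserving optimal map is superharmonic, and (2-2) makes this property stable under discretization.

**Lemma 2.3.** *If $A$ and $B$ are regular, then every edge of an optimal assignment has length at most $k^{-0.175}$.*

Proof: Relabel so that $a_j$ is matched to $b_j$, and let $M=\max_j|a_j-b_j|$. Choose dual variables with $f_i+g_j\le|a_i-b_j|^2$ and with equality for $i=j$. Let $U_j$ and $V_j$ be the cells of $A$ and $B$. Put $f=f_j$ on $U_j$ and $g=g_j$ on $V_j$. Then

$$f(x)+g(y)\le(|x-y|+2\delta)^2. \tag{2-4}$$

Given a probability density $\rho$, let $\rho'$ spread the mass $\rho(U_j)$ uniformly over $V_j$. Put $\bar w^2=\sum_j\rho(U_j)|a_j-b_j|^2$. Then

$$\int f\rho+\int g\rho'=\bar w^2,\qquad W(\rho,\rho')\le\bar w+2\delta,\qquad \mathrm{Ent}\,\rho'\le\mathrm{Ent}\,\rho .$$

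Integrating (2-4) over an optimal coupling gives $\int fP_h\rho+\int g\rho'\le(W(P_h\rho,\rho')+2\delta)^2$. Subtract the first identity and apply (2-2):

$$\int f\,(P_h\rho-\rho)\,d\mu\le K\big(\delta\bar w+\delta^2+h(\mathrm{Ent}\,\rho-\mathrm{Ent}\,P_h\rho)\big). \tag{2-5}$$

Let $z$ be the midpoint of a longest edge, and let $\ell=\log(1/\delta)$. Suppose $\delta^2\le t\le\frac12$ and $t'\in[t,2t]$. The density $p_{t'}(z,\cdot)$ is at most $Kt^{-3/2}$. Its entropy therefore lies in $[0,K\ell]$, and its value of $\bar w$ is at most $K\min(M,\delta t^{-3/4})$.

Put $\eta=\delta\min(M,\delta t^{-3/4})+\delta^2$. Divide $[t,2t]$ into $\lceil\sqrt{t/\eta}\,\rceil$ equal steps and add (2-5) over the steps. The entropies telescope, so

$$P_{2t}f(z)-P_tf(z)\le K\ell\,(\eta+\sqrt{t\eta})\le K\ell\,(\delta M+\delta^2+\delta t^{1/8}).$$

The same bound holds for $g$.

The function $\Psi=4\delta^2-f-g$ is nonnegative by (2-4), and $\int\Psi\,d\mu\le4\delta^2$. Hence $P_T\Psi\le K\delta^2T^{-3/2}$. Summing over the $O(\ell)$ doublings from $\delta^2$ to a time $T\in[\delta^{8/13},2\delta^{8/13}]$ gives

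$$P_{\delta^2}\Psi(z)\le K\ell^2(\delta M+\delta^{14/13}).$$

On the other hand, the dual constraints at the two ends of the longest edge give

$$\Psi(x)\ge M^2-2\big(\tfrac M2+|x-z|+\delta\big)^2\ge\tfrac14M^2-6(|x-z|+\delta)^2 .$$

Thus $P_{\delta^2}\Psi(z)\ge M^2/4-K\delta^2$. Together the two bounds yield $M\le K\ell^2\delta^{7/13}$. Finally, $\frac7{13}(\frac13-0.001)>0.178$. □

We also compare our model with a pair of independent images. Second-moment formulas of the following kind are known in the detection of correlated data; see ELIMELECH and HULEIHEL [8]. For a multi-index $\nu$ with $|\nu|\le k$, form a product with $\nu_m$ factors $e_m$ and $k-|\nu|$ factors $1$. Let $E_\nu$ be its symmetrization, normalized in $L^2(\mu^k)$.

**Lemma 2.4.** *On events that do not depend on the order of the points within either image, the law of $(A,B)$ has the density*

$$L(A,B)=\sum_{|\nu|\le k}\gamma^\nu E_\nu(A)E_\nu(B)$$

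*relative to two independent uniform samples. Moreover, $\|L\|^2\le\prod_m(1-\gamma_m^2)^{-1}\le\exp(K\sigma^{-d})$.*

Proof: The density is $\frac1{k!}\sum_\pi\prod_jp_{\sigma^2/2}(a_{\pi(j)},b_j)$. This is the kernel of $P_{\sigma^2/2}^{\otimes k}$ on symmetric functions, where the $E_\nu$ form an orthonormal eigenbasis. Hence $\|L\|^2=\sum_{|\nu|\le k}\gamma^{2\nu}$. The logarithm of the product is $\sum_{i\ge1}i^{-1}\sum_me^{-i\sigma^2\lambda_m}\le K\sigma^{-d}$. □

## 3. The Assignment Cost as a Bilinear Functional

For a weight function $\omega$, define

$$\xi_m=\frac1{\sqrt k}\sum_j\big(e_m(a_j)-e_m(b_j)\big),\qquad H(A,B)=\sum_m\frac{\omega(\lambda_m)}{\lambda_m}\,\xi_m^2 .$$

The kernel $G(x,y)=\sum_m\omega(\lambda_m)e_m(x)e_m(y)/\lambda_m$ is unchanged when both arguments are rotated. Consequently

$$H(A,RB)=\text{(terms independent of }R)-2Y(R),\qquad Y(R)=\frac1k\sum_{i,j}G(a_i,Rb_j). \tag{3-1}$$

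The functional $Y$ is bilinear in the two empirical measures and involves no matching.

We first show that $C-H$ is nearly constant. Through Theorem 3.3, we take $\Lambda=k^{0.35}$ and let $\omega$ be the indicator of $\{\lambda\le\Lambda\}$. For a function $F$ on $\Omega^k$, put

$$v_m=\frac{\nabla e_m}{\lambda_m},\qquad X_mF=\sum_iv_m(x_i)\cdot\nabla_iF,\qquad \Gamma(F)=\frac{|\nabla F|^2}{\Lambda}+\frac1k\sum_{\lambda_m\le\Lambda}(X_mF)^2 .$$

The operator $X_m$ moves all points together along a smooth gradient field. The next lemma improves the Poincaré inequality by the factor $\Lambda$ for symmetric functions that are insensitive to such motions.

**Lemma 3.1.** *If $F$ is symmetric and Lipschitz on $\Omega^k$, then $\mathrm{Var}\,F\le K\,E\,\Gamma(F)$ under $\mu^k$.*

Proof: Assume $EF=0$. Let $Q_i$ be the identity minus integration in $x_i$. Write the Hoeffding decomposition $F=\sum_{n\ge1}F_n$, in which $\sum_iQ_iF_n=nF_n$, and put $U=\sum_nF_n/n$. Then

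$$F=\sum_iQ_iU,\qquad Q_iU=\sum_me_m(x_i)\,u_m(x^{(i)}).$$

Here $x^{(i)}$ omits $x_i$, and each $u_m$ is a symmetric function of $k-1$ variables. By symmetry,

$$\sum_m\|u_m\|^2=\|Q_1U\|^2\le\frac{\|F\|^2}k,\qquad \|Q_1Q_2U\|^2=\sum_n\frac{n(n-1)}{k(k-1)}\frac{\|F_n\|^2}{n^2}\le\frac{\|F\|^2}{k(k-1)} .$$

Now expand $\|F\|^2=\sum_{i,m}E[F\,e_m(x_i)u_m(x^{(i)})]$. The projection of $F$ on the modes $\lambda_m>\Lambda$ of the variable $x_i$ has norm at most $\Lambda^{-1/2}\|\nabla_iF\|$. These modes therefore contribute at most $\Lambda^{-1/2}\|\nabla F\|\,\|F\|$ in total.

For the other modes, integration by parts turns the summand into $E[\nabla_iF\cdot v_m(x_i)\,u_m(x^{(i)})]$. Replace $u_m(x^{(i)})$ by the average $\bar u_m=\frac1k\sum_ju_m(x^{(j)})$. The resulting sum is

$$\sum_{\lambda_m\le\Lambda}E[\bar u_m\,X_mF]\le\frac{\|F\|}{\sqrt k}\Big(\sum_{\lambda_m\le\Lambda}\|X_mF\|^2\Big)^{1/2}.$$

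To bound the error of the replacement, note that

$$\sum_m\|u_m(x^{(1)})-\bar u_m\|^2\le\sum_m\|u_m(x^{(1)})-u_m(x^{(2)})\|^2=2\|Q_1Q_2U\|^2 .$$

By Cauchy–Schwarz, the error is at most $(2\kappa/(k-1))^{1/2}\|\nabla F\|\,\|F\|$, where $\kappa=\sup_x\sum_{\lambda_m\le\Lambda}|v_m(x)|^2$. Summing (2-1) over dyadic ranges gives $\kappa\le K\Lambda^{1/2}\le Kk/\Lambda$. Add the three bounds and divide by $\|F\|$. □

For a function of two images, let $\Gamma$ be the sum of the two corresponding expressions. Since $\mathrm{Var}\,F\le E\,\mathrm{Var}_AF+E\,\mathrm{Var}_BF$ for independent images, the lemma extends to functions that are symmetric in each image.

**Lemma 3.2.** *At almost every pair of regular images,*

$$\Gamma(C-H)\le K\big((C+H)/\Lambda+\delta^2\Lambda H\big).$$

Proof: Put $r=\Lambda^{-1/2}$ and $h^*(x)=\sup\{|h(y)|:y\in\Omega,\ |y-x|\le2r\}$. Extend $h$ to $\mathbb R^d$ and apply Sobolev's inequality on balls of radius $3r$. Since $d\le3$, this gives $\|h^*\|\le K(\|h\|+r^2\|h\|_{H^2})$. For every combination $\varphi$ of the modes $\lambda_m\le\Lambda$, elliptic regularity then gives

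$$\|(\nabla\varphi)^*\|\le K\|\nabla\varphi\|,\qquad\|(\nabla^2\varphi)^*\|\le K\|\Delta\varphi\|. \tag{3-2}$$

We treat the derivatives in $A$; those in $B$ are symmetric. Relabel so that $a_j$ is optimally matched to $b_j$, and put $w_j=a_j-b_j$. We have $\delta\le r$, and $|w_j|\le r$ by Lemma 2.3. Let $\Phi=\sum_{\lambda_m\le\Lambda}\xi_me_m/\lambda_m$, so that $\|\nabla\Phi\|^2=H$ and $\|\Delta\Phi\|^2\le\Lambda H$. Wherever $C$ is differentiable,

$$\nabla_jC=2w_j,\qquad\nabla_jH=2k^{-1/2}\nabla\Phi(a_j).$$

On the cell $U_j$ we have $|\nabla\Phi(a_j)|\le(\nabla\Phi)^*$. Hence (3-2) gives $|\nabla(C-H)|^2\le K(C+H)$.

Next take a unit vector $(y_m)_{\lambda_m\le\Lambda}$. Put $X=\sum y_mX_m$ and $\varphi=\sum y_me_m/\lambda_m$, so that $\|\Delta\varphi\|=1$. By Taylor's formula,

$$XC=2\sum_j\nabla\varphi(a_j)\cdot w_j=2\sum_j\big(\varphi(a_j)-\varphi(b_j)\big)+\mathcal E_1,\qquad|\mathcal E_1|\le\sum_j|w_j|^2\sup_{[a_j,b_j]}|\nabla^2\varphi| .$$

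The supremum is at most $(\nabla^2\varphi)^*$ everywhere on $U_j$. By Cauchy–Schwarz and (3-2), $\mathcal E_1^2\le Kk\sum_j|w_j|^4\le KkC/\Lambda$.

Similarly,

$$XH=\frac2{\sqrt k}\sum_j(\nabla\varphi\cdot\nabla\Phi)(a_j)=2\sqrt k\int\nabla\varphi\cdot\nabla\Phi\,d\mu+\mathcal E_2 .$$

Comparing each $a_j$ with the points of $U_j$ gives

$$|\mathcal E_2|\le2\sqrt k\,\delta\int\big[(\nabla^2\varphi)^*(\nabla\Phi)^*+(\nabla\varphi)^*(\nabla^2\Phi)^*\big]d\mu\le K\delta\sqrt{k\Lambda H}.$$

The two main terms are equal, since both are $2\sqrt k\sum y_m\xi_m/\lambda_m$. Thus $X(C-H)=\mathcal E_1-\mathcal E_2$. Take the supremum over $(y_m)$. □

**Theorem 3.3.** *There are numbers $z_k$, depending only on $k$ and $d$, such that the event*

$$\sup_{R\in SO(d)}|C(A,RB)-H(A,RB)-z_k|>2k^{-0.006}$$

*has probability at most $\exp(-k^{0.0004})$ for independent uniform images. In the registration model with $\sigma\ge k^{-c}$, its probability tends to zero.*

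Proof: Let the images be independent. Put $F=C-H$, and let $z_k$ be a median of $F$.

By (2-1), the vector $(e_m(x)/\sqrt{\lambda_m})_{\lambda_m\le\Lambda}$ has length at most $K\Lambda^{1/4}$. The bounded differences inequality therefore gives $H\le Kk^{0.001}\Lambda^{1/2}$, except with probability $2\exp(-k^{0.001})$. Combine this with Lemmas 2.2 and 3.2 and with $C\le4k\delta^2$. We obtain

$$\Gamma(F)\le Kk^{-0.014}$$

except with probability $Kk\exp(-k^{0.001})$. In any case $\Gamma(F)\le k^K$ almost everywhere. For $q=k^{0.0005}$ it follows that $\|\Gamma(F)^{1/2}\|_q\le Kk^{-0.007}$.

We pass from variances to moments in the usual way; compare GROMOV and MILMAN [13]. Let $f$ be the positive or the negative part of $F-z_k$. It vanishes with probability at least $\frac12$, so

$$Ef^q\le2\,\mathrm{Var}(f^{q/2})\le Kq^2E[f^{q-2}\Gamma(F)]\le Kq^2\|f\|_q^{q-2}\|\Gamma(F)^{1/2}\|_q^2 .$$

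Thus $\|F-z_k\|_q\le Kk^{-0.0065}$, and Markov's inequality gives $P(|F-z_k|>k^{-0.006})\le e^{-q}$.

The same bound holds for each pair $(A,RB)$. The function $R\mapsto F(A,RB)$ has Lipschitz constant at most $k^K$. A union bound over a net of polynomial size proves the first assertion.

For the second, Lemma 2.4 and Cauchy–Schwarz bound the probability by $\exp(Kk^{0.0003}-\frac12k^{0.0004})$. □

For smaller noise in the plane, a coarser approximation suffices. We follow the smoothing argument of [3].

**Lemma 3.4.** *Let $d=2$ and $\zeta>0$. There is $K_\zeta$ with the following property. For each $\eta\in(0,1)$, take $\Lambda=k^{1-\eta}$ and $\omega(\lambda)=e^{-\lambda/\Lambda}$. Then, for large $k$ and every $\sigma$, with probability at least $1-\zeta$,*

$$\sup_R|C(A,RB)-H(A,RB)|\le K_\zeta\sqrt\eta\,\log k .$$

Proof: Put $t=1/(2\Lambda)$, so that $H(A,RB)=k\|P_t\mu_A-P_t\mu_{RB}\|_{-1}^2$. We have $p_t\le K/t$ and $|\nabla p_t|\le Kt^{-3/2}$. Bernstein's inequality on a net then shows that $\sup|P_t\mu_A-1|\to0$ in probability.

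When $P_t\mu_A\ge\frac12$, passing through $P_{1/k}\mu_A$ gives

$$kW(\mu_A,P_t\mu_A)^2\le8+16k\|P_{1/k}\mu_A-P_t\mu_A\|_{-1}^2 .$$

The right side has expectation at most

$$8+16\int_{1/k}^t\sum_me^{-u\lambda_m}\,du\le K\eta\log k .$$

Similarly, $E\,k\|P_t\mu_A-1\|_{-1}^2\le K\log k$. The same estimates hold for $B$, and they are unchanged by rotation.

Now use Markov's inequality, the triangle inequality, and (2-3). With probability at least $1-\zeta$, uniformly in $R$, we have $\sqrt H\le K_\zeta\sqrt{\log k}$ and $|\sqrt C-\sqrt H|\le K_\zeta\sqrt{\eta\log k}$. □

It remains to study $Y$ in the registration model. The next two lemmas apply to either choice of $\omega$ and $\Lambda$. Both choices satisfy $\omega(\lambda)\le e^{1-\lambda/\Lambda}$, $\omega(\lambda)\ge e^{-1}$ for $\lambda\le\Lambda$, and $\Lambda^{d-1}\le k$. Put

$$D(R)=EY(I)-EY(R),\qquad Z(R)=Y(R)-EY(R).$$

**Lemma 3.5.** *There is $K_0$ such that, if $N=\lfloor\min(1/\sigma,\sqrt\Lambda)/K_0\rfloor\ge1$ and $\theta=\theta(R)$, then*

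$$D(R)\ge c_1N^d\theta^2\ \text{ for }N\theta\le1,\qquad D(R)\ge c_1\log(1+N\theta)\ \text{ for }N\theta\ge1 .$$

Proof: Only the terms $i=j$ contribute to the mean of (3-1). Hence

$$D(R)=\frac12\sum_m\frac{\omega(\lambda_m)\gamma_m}{\lambda_m}\,\|e_m-e_m\circ R\|^2 .$$

Choose each $e_m$ to be a radial function times a spherical harmonic. For harmonics of degree $l\ge1$, the first $l$ radial eigenvalues are at most $K_0^2l^2$. This follows from the min-max principle, with $l$ disjoint bumps in $\frac12\le|x|\le1$. For $l\le N$, the coefficients $\omega\gamma/\lambda$ of these radial modes therefore add up to at least $c_1/l$.

Fix one radial mode and sum $\|e-e\circ R\|^2$ over a basis of harmonics of degree $l$. The sum is $4(1-\cos l\theta)$ when $d=2$. When $d=3$, it is $4T_l$, where $T_l=\sum_{i=1}^l(1-\cos i\theta)$.

We have $T_l\ge c_1l\min(1,l^2\theta^2)$. For $l\theta\le\pi$ this follows term by term, and otherwise it follows from $\sum_{i\le l}\cos i\theta\le\pi/(2\theta)$. When $d=2$, summation by parts gives $\sum_{l\le N}(1-\cos l\theta)/l\ge\sum_{l\le N}T_l/(l(l+1))$. In both dimensions, therefore,

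$$D(R)\ge c_1\sum_{l\le N}l^{d-3}\min(1,l^2\theta^2),$$

which implies both assertions. □

**Lemma 3.6.** *If $0<\beta<2-d/2$, then*

$$E\sup_{R\ne I}\frac{|Z(R)-Z(I)|}{\theta(R)^\beta}\le K_\beta,$$

*uniformly in $k$ and $\sigma$.*

Proof: Let $h(x,y)=G(x,Ry)-G(x,R'y)$ and $\theta=\theta(R^{-1}R')$. Since $\|e_m\circ R-e_m\circ R'\|^2\le\min(4,\lambda_m\theta^2)$,

$$\|h\|^2\le K\theta^{2\beta}\sum_m\lambda_m^{\beta-2}\le K_\beta\theta^{2\beta}.$$

By (2-1), the modes with $\lambda_m\in(\lambda/2,\lambda]$ contribute at most $Ke^{-\lambda/(2\Lambda)}\lambda^{d/2-1}\min(1,\theta\sqrt\lambda)$ to $|h|$. Thus

$$\|h\|_\infty\le K_\beta\Lambda^{(d-2+\beta)/2}\theta^\beta\le K_\beta\sqrt k\,\theta^\beta .$$

Fix $q\ge2$. The diagonal part of $Z(R)-Z(R')$ is an average of $k$ independent centered terms, so its $L^q$ norm is at most $K_qk^{-1/2}\|h\|_\infty$. The remaining part, $k^{-1}\sum_{i\ne j}h(a_i,b_j)$, is a completely degenerate $U$-statistic of the independent pairs $(a_j,b_j)$. By decoupling [6, Theorem 3.1.1] and the moment inequality of GINÉ, LATAŁA, and ZINN [11, Section 3], its $L^q$ norm is at most $K_q(\|h\|+k^{-1/2}\|h\|_\infty)$.

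We conclude that $\|Z(R)-Z(R')\|_q\le K_{q,\beta}\theta^\beta$ for every $q$ and every admissible $\beta$. Apply Kolmogorov's continuity theorem on $SO(d)$, with a slightly larger $\beta$ and with $q$ large. □

## 4. The Recovery of the Transformation

The proof of Theorem 1.1 has four steps.

**Step 1. The basic inequality.** Suppose that $C(A,RB)-H(A,RB)$ is within $\mathcal E$ of a constant for all $R$. By Lemma 2.1, $J(\hat R)\le J(I)$. The centroid term of $J$ changes by at most $2k|\bar a||\bar b|\hat\theta$ between $I$ and $\hat R$, and $E\,k|\bar a||\bar b|\le1$. By (3-1) and Lemma 3.6, for each $\beta\in(0,2-d/2)$,

$$D(\hat R)\le\mathcal E+S\hat\theta^{\beta},\qquad S=O_P(1). \tag{4-1}$$

**Step 2. Part (a).** By Theorem 3.3, with probability tending to one we may take $\mathcal E=2k^{-0.006}\le2\sigma^{60}$. The number $N$ of Lemma 3.5 is of order $1/\sigma$ and tends to infinity.

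If $\hat\theta>N^{-1/2}$, the left side of (4-1) is at least $c_1\log N$, while the right side is $O_P(1)$. If $1/N<\hat\theta\le N^{-1/2}$, the left side is at least $c_1$, while the right side tends to zero in probability. Hence $\hat\theta\le1/N$ with probability tending to one, and then

$$c_1\sigma^{-d}\hat\theta^2\le2\sigma^{60}+S\hat\theta^\beta .$$

It follows that $\hat\theta=O_P(\sigma^{d/(2-\beta)})$. The exponent tends to 2 as $\beta$ increases to $2-d/2$.

With probability tending to one, $\hat\theta\le\sigma^{3/2}$. By Lemmas 2.2 and 2.3, every edge of the assignment of $A$ to $\hat RB$ is then also shorter than $\sigma^{3/2}$, with probability tending to one. A correctly matched pair must therefore satisfy $|a_j-b_j|\le2\sigma^{3/2}$. For each $j$, this has probability at most $K\sigma^{-d}\sigma^{3d/2}\to0$. Markov's inequality gives the assertion about the matching.

**Step 3. Part (b).** Fix $\zeta>0$ and apply Lemma 3.4. For large $k$, with probability at least $1-2\zeta$, inequality (4-1) and Lemma 3.5 give $N\hat\theta\le k^{K'_\zeta\sqrt\eta}$. Here $K'_\zeta$ does not depend on $\eta$, and $1/N\le K(\sigma+k^{-1/2+\eta/2})$. Choose $\eta$ small in terms of $\zeta$ and $\varepsilon$. Since $\zeta$ is arbitrary, (b) follows.

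For an arbitrary planar sequence $\sigma_k\to0$, apply (a) to the indices with $\sigma_k\ge k^{-c}$. Apply (b), with $\varepsilon=c/2$, to the others. This shows that $\hat\theta\to0$ in probability.

**Step 4. Scale and translation.** Let $S_A=\sum_j|a_j-\bar a|^2$, and define $S_B$ likewise. Both equal $kd/(d+2)+O_P(\sqrt k)$. For regular images, $0\le J(\hat R)\le4k\delta^2\le\sqrt k$. Therefore

$$\hat s=\frac{S_A+S_B-J(\hat R)}{2S_B}=1+O_P(k^{-1/2}),\qquad\hat\tau=\bar a-\hat s\hat R\bar b=O_P(k^{-1/2}).$$

This completes the proof of Theorem 1.1. □

Proof of Theorem 1.2: Reveal $s_0$ and $\tau_0$ to the observer. The observer can then add further noise, so we may assume that $\sigma_k=\sigma_0$. When $R_0=R$, the data have density $L(A,RB)$, with $L$ as in Lemma 2.4.

The tail of the series for $L$ is small in $L^2$, uniformly in $k$. By DYNKIN and MANDELBAUM [7], each $E_\nu(A)$ is asymptotically the corresponding product of normalized Hermite polynomials in the sums $k^{-1/2}\sum_je_m(a_j)$. Apply the central limit theorem and Mehler's formula. The total variation distance between the hypotheses $R_0=I$ and $R_0=R$ converges to the distance between two Gaussian laws.

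In the Gaussian law for $R$, an eigenspace with noise eigenvalue $\gamma$ carries a standard normal vector $y$ and the vector $\gamma O_Ry+\sqrt{1-\gamma^2}\,y'$. Here $y'$ is an independent standard normal vector, and $O_R$ is the action of $R$ on the eigenspace. The Kullback–Leibler divergence between the two laws is

$$\frac12\sum_m\frac{\gamma_m^2}{1-\gamma_m^2}\|e_m-e_m\circ R\|^2\le\frac{\theta(R)^2}2\sum_m\frac{\lambda_m}{e^{\sigma_0^2\lambda_m}-1}\le K\theta(R)^2\sigma_0^{-d-2}.$$

Take $\theta(R)=2c_0\sigma_0^{(d+2)/2}$ with $c_0$ small. By Pinsker's inequality, the limiting distance is at most $\frac13$. No rotation is closer than $\theta(R)/2$ to both $I$ and $R$, so the two error probabilities add up to at least $\frac23-o(1)$. □

The bound on the total variation distance does not involve the estimator. By a diagonal argument, the lower bound of order $\sigma_k^{(d+2)/2}$ therefore persists when $\sigma_k\to0$ slowly enough. In the plane this matches the exponent 2 of Theorem 1.1(a).

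Let us remark on what is not proved. In three dimensions we do not treat $\sigma<k^{-c}$, and a gap remains between the exponents 2 and $5/2$. The constant $c$ has not been optimized. The proofs use the fact that both images are uniform samples from the same ball. They do not cover unreflected noise, Gaussian point clouds, or images of different cardinalities.
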